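# Thompson Sampling for Combinatorial Network Optimization with Arbitrary Rewards and Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing, scheduling and influence maximization all involve a known system driven by unknown sources of randomness. Existing regret bounds for such problems rely on structure such as smoothness, monotonicity or finite support. We show that independence of the sources is enough. We consider combinatorial bandits with $m$ independent, probabilistically triggered base arms, arbitrary outcome spaces and an arbitrary bounded reward. A base arm may be triggered many times per round. For every prior and every oracle, Combinatorial Thompson Sampling (CTS) has $\tilde O(\sqrt{mT(1+\mathrm{Ent}(S^*))})$ Bayesian regret, where $T$ is the time horizon and $\mathrm{Ent}(S^*)$ is the entropy of the super arm that the oracle would choose in the true environment. We also give an algorithm with $\tilde O(\sqrt{mT\log|\mathcal I|})$ regret in every fixed environment, where $\mathcal I$ is the set of super arms. It makes one call per round to an exact or approximate solver for the offline problem with one added outcome. Neither bound has an additive term or depends on triggering probabilities, and both are optimal up to logarithmic factors for every $T$.

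## I. Introduction

Which users should a multi-antenna base station serve when each channel is a random vector of unknown law? Which scheduling rule should a switch run when its arrival and service statistics are unknown? Whom should an advertiser seed when the effects of one user on her friends are correlated in an unknown way? In each case the mechanics of the network are known, and the uncertainty lies in a moderate number of independent sources. A decision consults some of these sources, possibly in an order that depends on their outcomes, and only those sources are observed.

The standard model for such problems is the combinatorial multi-armed bandit with probabilistically triggered arms (CMAB-PTA) [2], in which the sources are called *base arms* and the decisions *super arms*. Hüyük and Tekin [1] analyzed CTS in this model. For monotone rewards that depend only on the mean outcomes and satisfy a triggering probability modulated (TPM) Lipschitz condition, they proved $\tilde O(m\sqrt T+m^2)$ Bayesian regret. Later work has weakened the assumptions and sharpened the rates, but it follows the same plan: estimate each base arm in some metric, and show that the reward is stable in that metric. This plan fails for general outcomes and rewards. The relevant metric is then total variation, in which a general distribution cannot be learned.

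We show that the distributions need not be learned. With independence as the only distributional assumption, the worst-case regret is of order $\sqrt{mT\log|\mathcal I|}$ up to logarithmic factors. Unmodified CTS attains this rate in the Bayesian sense, with $\log|\mathcal I|$ replaced by the entropy of the benchmark. The entropy bound that Russo and Van Roy [14] proved for linear rewards thus holds, up to logarithmic factors, for every bounded reward and every triggering process. A second algorithm, Combinatorial Optimistic Replay (COR), attains the rate in every fixed environment.

Both results evaluate a super arm by replaying it on stored outcomes, which raises two difficulties. First, the $m$ sample sizes depend on the data. A union bound over their values adds $m$ to $\log|\mathcal I|$ and gives regret of order at least $m\sqrt T$. We avoid this loss by a chaining argument that reduces, in stages, the number of base arms drawn from stored data. Second, super arms share the stored outcomes and may consult them in any order, so their estimation errors have no evident martingale structure. We create one by replaying a whole sequence of super arms on a single rationed supply of outcomes.

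Section II reviews related work, and Section III states the model. Section IV gives applications. Section V presents the algorithms and the bounds, which are proved in Sections VI–VIII. Section IX concludes.

## II. Related Work

For mean-based CMAB-PTA, the dependence on triggering probabilities is removed in [3] under the TPM condition. The dependence on the super arm size is reduced in [4] under a stronger, variance-modulated condition. Gap-dependent bounds for CTS appear in [1], [5], [6]. They contain terms exponential in the super arm size, and CTS does suffer exponential regret in particular environments [5], [7].

Rewards that depend on whole distributions are studied in [8] without triggering and in [9] with adaptive probing, in both cases under monotonicity. The rate $\tilde O(\sqrt{mT})$ was recently obtained for strongly monotone problems with real outcomes [10], [11]. The closest work is that of Harada, Kawase and Sumita [12], who remove monotonicity. They obtain $\tilde O(\sqrt{mkT})$ regret when the supports have at most $k$ points, or when the superlevel sets of certain continuation values are unions of at most $k$ intervals.

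These results trigger each base arm at most once per round, and they give no bound for general rewards on infinite outcome spaces. Ours cover that case and also recover the finite-support rate. On the other hand, [10]–[12] allow infinite policy classes and are sharper where their structural conditions hold with small constants. Bayesian regret bounds for arbitrary priors are known for linear rewards [14] and for tabular Markov decision processes [15]. Table I summarizes the comparison.

**Table I.** Regret bounds, without logarithmic factors and Lipschitz constants.

| Publ. | Algorithm | Conditions on rewards and outcomes | Bound |
|---|---|---|---|
| [14] | Thompson sampling | linear reward | $\sqrt{mT\,\mathrm{Ent}(S^*)}$ † |
| [1] | CTS | mean-based, monotone, TPM Lipschitz | $m\sqrt T+m^2$ † |
| [9] | optimistic | monotone, $k$-point supports | $m\sqrt{kT}+mk$ |
| [10], [11] | optimistic | real outcomes, strongly monotone | $\sqrt{mT}$ |
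| [12] | optimistic | support size or level-set complexity $k$ | $\sqrt{mkT}$ |
| **Ours** | CTS | bounded reward | $\sqrt{mT(1+\mathrm{Ent}(S^*))}$ † |
| **Ours** | COR | bounded reward | $\sqrt{mT\log\lvert\mathcal I\rvert}$ |

† Bayesian regret.

Our proofs borrow several ideas. The regret decomposition is from [13]. Writing a resampling estimator as the conditional mean of an average of independent runs is Hoeffding's method for U-statistics [16]. Synthesizing trajectories from stored samples is used in [17]. Doubling batches and the counting of monotone sequences of sample sizes come from [18]. Optimism through a fictitious high-reward outcome appears in [19], [20]. The instance in Theorem 3 is the grouped bandit studied in [21].

## III. Problem Formulation

The learner interacts with base arms $i\in[m]$ over rounds $t\in[T]$. In round $t$ it selects a super arm $S(t)$ from a known finite set $\mathcal I$. The super arm triggers base arms, and the learner observes their outcomes and collects a reward.

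### A. Base Arm Outcomes

Base arm $i$ has an unknown distribution $D_i$ on a standard Borel space. We call $D=(D_1,\dots,D_m)$ the *environment*.

**Assumption 1.** Each time base arm $i$ is triggered, it returns a draw from $D_i$ that is independent of everything before it.

Let $s\in[m,\infty]$ be an upper bound on the sum of the support sizes of $D_1,\dots,D_m$. The learner need not know $s$, and our main case is $s=\infty$.

### B. Super Arms and the Triggering Process

A super arm is a known measurable procedure with an independent random seed. Based on the seed and the outcomes seen so far in the round, it either triggers a base arm or stops. We also refer to a triggering as a *request*. Each base arm is requested at most $H$ times per round. The applications in [1] and the probing models of [9]–[12] have $H=1$.

### C. Reward

The reward is a known measurable function, with values in $[0,1]$, of the super arm, its seed and the outcomes it observed. Its mean is denoted by $r(S,D)$.

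### D. Observation Model

Feedback is semi-bandit: the learner sees every outcome drawn in the round. The history after $t$ rounds is $\mathcal F_t$.

### E. Regret

An *oracle* is any measurable, possibly randomized, map from environments to $\mathcal I$. Each call uses fresh randomness. Let $D$ be drawn from a known prior, which may correlate $D_1,\dots,D_m$, and let $S^*=\mathrm{Oracle}(D)$. The Bayesian regret is
$$\mathrm{BayReg}(T)=\mathbb E\sum_{t=1}^T\big(r(S^*,D)-r(S(t),D)\big).$$
For an exact oracle this is the usual definition. For an approximation algorithm or a heuristic, the benchmark is its actual performance in the true environment. We write $\mathrm{Ent}(S^*)\le\log|\mathcal I|$ for the Shannon entropy of $S^*$.

For a fixed environment and $\alpha\in(0,1]$, the $\alpha$-regret is
$$\mathrm{Reg}_\alpha(T)=\alpha T\max_{S\in\mathcal I}r(S,D)-\mathbb E\sum_{t=1}^T r(S(t),D).$$
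Throughout, $L=\log(3mHT)$, the notation $\tilde O$ hides powers of $L$, and $C$ denotes an absolute constant that may change from line to line.

## IV. Networking Applications

The bounds in this section follow from Theorems 1 and 2.

### A. Cascading Bandits and Reliable Routing

Here the base arms are $m$ Bernoulli pages or links, examined in order until the first click or failure. Thus $s=2m$. With one user or one route per round, CTS has $\tilde O(\sqrt{mT})$ Bayesian regret under any prior, compared with $\tilde O(m\sqrt T+m^2)$ in [1].

### B. Influence Maximization Bandits

Consider a graph with $n$ nodes and edge set $E$, in which $K$ seeds are chosen per round. Take each *node* to be a base arm whose outcome is its set of live outgoing edges. This includes the independent cascade model [22], and it allows any dependence among edges that leave the same node. The reward is the fraction of nodes reached.

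Here $m=n$ and $\log|\mathcal I|\le K\log n$. Measured in influenced nodes, the regret is therefore
$$\tilde O\big(n\sqrt{nKT}\big),$$
whatever the number of edges. With edges as base arms, the results of [10]–[12] give $\tilde O(n\sqrt{|E|T})$. Grouping edges does not change the posterior, so our Bayesian bound applies to the Beta-posterior algorithm used in [1], including its approximation oracle.

### C. Scheduling in Queueing Networks

Let a round be a frame of $H$ slots that starts from a known state. The base arms are arrival processes and channels, each independent across slots, and a channel is observed only when it is used. Outcomes may be packet batches or channel matrices. The reward is any $[0,1]$-valued function of the trajectory, such as the indicator that all deadlines are met.

Against any class of scheduling policies described by $d$ bits, the regret is $\tilde O(\sqrt{mdT})$. The number of queue states does not appear, and the frame length enters only through $L$.

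## V. Combinatorial Thompson Sampling and Optimistic Replay

### A. Bayesian Regret of CTS for Arbitrary Rewards

For Bernoulli outcomes and the uniform prior, the following is the algorithm of [1].

> **Algorithm 1: CTS.** In each round $t$:
> 1. Draw an environment $\theta(t)$ from the posterior of $D$ given $\mathcal F_{t-1}$.
> 2. Select $S(t)=\mathrm{Oracle}(\theta(t))$ and observe the outcomes.

**Theorem 1.** *Under Assumption 1, for every prior, every oracle and every $T$, CTS satisfies*
$$\mathrm{BayReg}(T)\le CL^3\sqrt{T\min\{m(1+\mathrm{Ent}(S^*)),\,s\}}.$$

This is consistent with the negative results in [5], [7], which concern particular environments rather than averages over the prior.

### B. Regret of COR for Arbitrary Rewards

Set
$$G=\lceil\log_2(2mT)\rceil,\qquad \tau=\big\lceil\sqrt{T/m}\,/L\big\rceil,\qquad \lambda=8G(G+1)\tau.$$
Divide the successive outcomes of base arm $i$ into consecutive *blocks* $(i,0),(i,1),\dots$, where block $(i,\ell)$ has $\lambda2^\ell$ outcomes. The *level* $\ell_i(t)$ is the index of the last block completed before round $t$, or $-1$ if there is none. A vector of levels is called a *profile*.

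Given a profile $\boldsymbol\ell$, fill an urn for each base arm $i$ with the outcomes in block $(i,\ell_i)$ and with $\lambda$ *jackpot tokens*. At level $-1$ the urn holds only tokens. Run $S$, answering its requests by drawing from the urns without replacement. If a token is drawn, stop and pay $3$. Otherwise pay the reward of $S$. Let $U(S,\boldsymbol\ell)\in[0,3]$ be the expected payment, and let $U_t(S)=U(S,\boldsymbol\ell(t))$.

> **Algorithm 2: COR.** In each round $t$:
> 1. Fill the urns according to $\boldsymbol\ell(t)$.
> 2. Obtain from a solver a super arm $S(t)$ with $\mathbb E[U_t(S(t))\mid\mathcal F_{t-1}]\ge\alpha\max_S U_t(S)$.
> 3. Select $S(t)$ and store the outcomes.

**Theorem 2.** *Under Assumption 1, for every environment and every $T$, COR satisfies*
$$\mathrm{Reg}_\alpha(T)\le CL^3\sqrt{T\min\{m(1+\log|\mathcal I|),\,s\}}.$$

The profile changes $O(mL)$ times, so a deterministic solver needs only that many calls. When $H=1$, Step 2 is the offline problem for an explicit product distribution with one added outcome.

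In influence maximization, a token can be viewed as a set of live edges to all nodes and to one extra node of weight $2$, with every original node having weight $1/n$. Then $U_t$ is monotone and submodular, and the greedy algorithm with sampling [22] gives $\alpha=1-1/e-\varepsilon$ in polynomial time.

### C. Optimality of the Bounds

**Theorem 3.** *For all $m\ge4$, $n\ge1$ and $T\ge1$, there is a problem with $H=1$ and $|\mathcal I|=mn$, and a prior, under which every learner has Bayesian regret at least*
$$\tfrac1{24}\min\big\{T,\sqrt{mT\log(1+n/4)}\big\}$$
*against the optimal super arm.*

We have $1+\log(mn)=O(L\log(1+n/4))$, and regret never exceeds $T$. Hence Theorems 1 and 2 are tight up to powers of $L$ at every horizon. The next result shows why we need Assumption 1, and why Theorem 2 asks more of its solver than Theorem 1 asks of its oracle.

**Theorem 4.** *Consider binary outcomes and $H=1$.*

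*(a) Suppose that outcomes within a round may be dependent. For even $m$, there is a problem with $|\mathcal I|=\binom m{m/2}$ in which every learner has worst-case regret at least $T/4$ for all $T\le|\mathcal I|/2$.*

*(b) Suppose that Assumption 1 holds. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner that is given the problem description and an exact oracle for $\max_S r(S,\cdot)$ has regret $\mathrm{poly}(m)\,T^{1-c}$ in all problems and environments, for any constant $c>0$.*

## VI. Proof of Theorem 1

We analyze CTS through the index $U_t$, although CTS never computes it. Lemma 2 shows that the index is nearly optimistic for all profiles simultaneously. Lemma 4 shows that its total excess over the true rewards is small along the trajectory of any learner.

### A. Preliminaries

Let $J=\lceil\log_2(HT)\rceil$, so that all levels lie in $\{-1,\dots,J\}$. A *cell* is a pair $a=(i,\ell)$ with $\ell$ in this range. There are $M=m(J+2)$ cells. We may assume $T\ge mL^6$, since otherwise Theorems 1 and 2 are trivial. Then
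$$G,\ \log\lambda=O(L),\quad M=O(mL),\quad \lambda M=O(L^2\sqrt{mT}),\quad T/\tau\le L\sqrt{mT}.\tag{1}$$

In Lemmas 1–4, $D$ is fixed and $r(S)=r(S,D)$. Let $Z=(Z_{i,n})$ be an array of independent variables with $Z_{i,n}\sim D_i$. We take the $n$th observed outcome of base arm $i$ to be $Z_{i,n}$. This defines all blocks, and hence $U(S,\boldsymbol\ell)$ for every profile, as functions of $Z$.

Give weight $2^{-\ell}$ to each outcome in block $(i,\ell)$, so that every block has total weight $\lambda$. A *replay* of $S$ under $\boldsymbol\ell$ runs $S$ with a fresh seed and answers requests for base arm $i$ from a uniformly shuffled copy of block $(i,\ell_i)$. Such a request has weight $2^{-\ell_i}$. A request that would bring the total weight above $1$ is refused, and the replay *aborts*. In particular, any request at level $-1$ causes an abort.

The result of a replay is the pair $(R,W)$ of its reward and total weight, with $(R,W)=(1,1)$ after an abort. For a fixed seed and fixed sequences of answers,
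$$\text{lowering the weights cannot increase }R+\beta W\text{ for any }\beta\ge0.\tag{2}$$
Let $\rho(S,\boldsymbol\ell)=\mathbb E[R\mid Z]$ and $\omega(S,\boldsymbol\ell)=\mathbb E[W\mid Z]$.

Finally, suppose that a real round of $S$ makes $h_i$ requests for base arm $i$. For $a=(i,\ell)$, define
$$Y_a=\mathbb I\{\ell_i=\ell\}\min\{1,2^{-\ell}h_i\},\qquad w_a(S,\boldsymbol\ell)=\mathbb E\,Y_a.$$
The numbers $w_a(S,\boldsymbol\ell)$ depend on $D$ but not on $Z$.

### B. Facts and Lemmas

**Fact 1** (cf. [13, Proposition 1]). *Under CTS, $S(t)$ and $S^*$ have the same conditional law given $\mathcal F_{t-1}$. In particular, $\mathbb E\,U_t(S(t))=\mathbb E\,U_t(S^*)$.*

Indeed, $\theta(t)$ and $D$ have the same conditional law, and $U_t$ is determined by $\mathcal F_{t-1}$.

**Fact 2.** *Let $g_1,\dots,g_b$ be adapted to a filtration $(\mathcal G_j)$, and let $\bar g_j=\mathbb E[g_j\mid\mathcal G_{j-1}]$.*

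*(a) If $g_j\in[0,B]$, then $\mathbb E\exp\big(z\sum_j(g_j-\bar g_j)\big)\le e^{z^2B^2b/8}$ for all real $z$.*

*(b) If $g_j\in[0,1]$, then $\mathbb E\exp\sum_j(g_j-2\bar g_j)\le1$ and $\mathbb E\exp\sum_j(\bar g_j/2-g_j)\le1$.*

*(c) For finitely many random variables $X_u$ and any $z>0$, $\mathbb E\max_uX_u\le z^{-1}\log\sum_u\mathbb Ee^{zX_u}$.*

Part (a) follows from Hoeffding's lemma [16]. Part (b) follows from $e^g\le1+2g$ and $e^{-g}\le1-g/2$ on $[0,1]$. Part (c) follows from Jensen's inequality.

**Fact 3.** *Obtain $Z'$ from $Z$ by independently and uniformly shuffling fixed disjoint segments, each belonging to one base arm. Reveal entries of $Z'$ one at a time, choosing each position and the stopping time using only the values already revealed and independent randomness. Then:*

*(a) Given the history of this process, the unrevealed entries are independent with their respective laws $D_i$.*

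*(b) Given also $Z$ and the original positions of the revealed entries, the unrevealed entries of each segment are in uniformly random order, independently across segments.*

Both statements hold initially and are preserved when one entry is revealed.

**Lemma 1.** *For all $S$ and $\boldsymbol\ell$, we have $\rho+\omega/2\le U\le\rho+3\omega$.*

*Proof.* Condition on $Z$, the seed and the relative order of the stored outcomes in each urn. These determine a replay. Let $h_i$ count its requests for base arm $i$, including a refused one, and let $v=\sum_ih_i2^{-\ell_i}$. Let $q$ be the probability that, for some $i$, a token lies among the first $h_i$ items of urn $i$.

Until a token appears, each draw from urn $i$ avoids the tokens with probability at most $(1+2^{-\ell_i})^{-1}$. Therefore $q\ge v/(1+v)$.

If the replay does not abort, then $v=W\le1$, and a union bound gives $q\le W$. The conditional expected payment is $R+(3-R)q\in[R+W,R+3W]$. If the replay aborts, then $q\ge1/2$, so the conditional expected payment lies in $[3/2,3]$. In both cases it lies between $R+W/2$ and $R+3W$. ∎

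**Lemma 2.** *For every $S\in\mathcal I$,*
$$\mathbb E\min_{\boldsymbol\ell}U(S,\boldsymbol\ell)\ge r(S)-\frac2T-\frac{G\log(MT)}{2\tau}.$$

*Proof.*

*1) Stages.* Let $\nu=4G\tau$, so that $\lambda=2\nu(G+1)$. Split each block into consecutive parts $0,\dots,G$, each of weight $2\nu$. The *stage-$k$ pool* of the block consists of parts $k,\dots,G$.

An *extended profile* may also have coordinates equal to $\infty$. Requests for such a base arm have weight $0$ and are answered by fresh draws from $D_i$. Let $|\boldsymbol\ell|$ be the number of finite coordinates. Let $\rho_k(\boldsymbol\ell,Z)$ and $\omega_k(\boldsymbol\ell,Z)$ be the conditional means of $R$ and $W$ in a replay of $S$ that uses stage-$k$ pools in place of whole blocks. Define
$$\beta_k=\frac{G-k}{2G},\qquad c_k=2^{k-G},\qquad \phi_k(Z)=\min_{\boldsymbol\ell}\big\{\rho_k(\boldsymbol\ell,Z)+\beta_k\omega_k(\boldsymbol\ell,Z)+c_k|\boldsymbol\ell|\big\},$$
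where the minimum is over extended profiles.

The profile with no finite coordinate has value $r(S)\le1$, and $c_G=1$. Hence $\phi_G=r(S)$. Lemma 1 and $c_0m\le1/T$ give $\phi_0\le\min_{\boldsymbol\ell}U(S,\boldsymbol\ell)+1/T$. Since $\sum_{k<G}c_k\le1$, it suffices to prove that, for $0\le k<G$,
$$\mathbb E\phi_k\ge\mathbb E\phi_{k+1}-\frac{c_k}T-\frac{\log(MT)}{2\tau}.\tag{3}$$

*2) An auxiliary experiment.* Fix $k$ and let $b=\tau/c_k$, which is an integer. Obtain $Z'$ by shuffling every stage-$k$ pool of $Z$, so that $Z'$ has the same law as $Z$. Fix an extended profile $\boldsymbol\ell$. For a base arm with $0\le\ell_i\le J$, call part $k$ of block $(i,\ell_i)$ in $Z'$ its *deck*, and call parts $k+1,\dots,G$ its *reserve*.

Run $b$ successive episodes of $S$, each with a fresh seed and with the weights and abort rule of $\boldsymbol\ell$. Requests at level $\infty$ receive fresh draws. A base arm with a deck is handled as follows.

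- Initially, its requests are answered by dealing successive entries of its deck. Dealt entries are not returned.
- It is *retired* at the end of the first episode after which the total weight dealt from its deck is at least $\nu$. Its reserve is then revealed.
- In each later episode, its requests are answered from a fresh shuffle of its reserve.

An episode uses weight at most $1\le\nu$, so no deck or reserve runs out. Let $(R_j,W_j)$ be the result of episode $j$, and let $g_j=R_j+\beta_{k+1}W_j\in[0,3/2]$.

*3) The experiment conditioned on $Z$.* We claim that
$$\mathbb E[R_j\mid Z]=\rho_k(\boldsymbol\ell,Z),\qquad\mathbb E[W_j\mid Z]=\omega_k(\boldsymbol\ell,Z).\tag{4}$$
Apply Fact 3(b) at the start of episode $j$. For an unretired base arm, neither the reserve nor the rest of the deck has been revealed. The next $2^{\ell_i}$ entries of its deck therefore have the same conditional law as the first $2^{\ell_i}$ entries of a fresh shuffle of its reserve. This holds independently across unretired base arms.

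So, given $Z$, episode $j$ has the same law as an episode that uses fresh shuffles of the reserves of *all* base arms with a deck. The latter episode is defined without reference to the earlier ones. Each reserve is a uniformly random subset of its stage-$k$ pool, so this episode is a stage-$k$ replay. This proves (4).

*4) The experiment conditioned on its past.* Let $\mathcal G_j$ be generated by the seeds and answers of the first $j$ episodes and by the reserves revealed so far. Let $\boldsymbol\ell^j$ equal $\boldsymbol\ell$ on the base arms retired before episode $j$, and equal $\infty$ elsewhere.

By Fact 3(a), given $\mathcal G_{j-1}$, the entries dealt from the decks are fresh independent draws. Thus episode $j$ is a stage-$(k+1)$ replay on $Z'$ under $\boldsymbol\ell^j$, except that it uses the larger weights of $\boldsymbol\ell$. By (2),
$$\bar g_j:=\mathbb E[g_j\mid\mathcal G_{j-1}]\ge\rho_{k+1}(\boldsymbol\ell^j,Z')+\beta_{k+1}\omega_{k+1}(\boldsymbol\ell^j,Z')\ge\phi_{k+1}(Z')-c_{k+1}|\boldsymbol\ell^j|.$$
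Each retirement consumes weight at least $\nu$, so $|\boldsymbol\ell^j|\le\nu^{-1}\sum_{u\le b}W_u$.

Define $\xi_{\boldsymbol\ell}=\mathbb E\big[b^{-1}\sum_j(\bar g_j-g_j)\mid Z\big]$. Average over $j$, condition on $Z$ and use (4). This gives
$$\rho_k(\boldsymbol\ell,Z)+\Big(\beta_{k+1}+\frac{c_{k+1}b}{\nu}\Big)\omega_k(\boldsymbol\ell,Z)\ge\mathbb E[\phi_{k+1}(Z')\mid Z]-\xi_{\boldsymbol\ell}.$$
Since $c_{k+1}b/\nu=1/(2G)$, the coefficient of $\omega_k$ is $\beta_k$. Adding $c_k|\boldsymbol\ell|$ and minimizing over $\boldsymbol\ell$, we obtain
$$\phi_k(Z)\ge\mathbb E[\phi_{k+1}(Z')\mid Z]-\max_{\boldsymbol\ell}\big(\xi_{\boldsymbol\ell}-c_k|\boldsymbol\ell|\big).\tag{5}$$

*5) The maximum over profiles.* Jensen's inequality and Fact 2(a) give $\mathbb Ee^{z\xi_{\boldsymbol\ell}}\le e^{z^2/(2b)}$. For $z=\log(MT)/c_k$,
$$\sum_{\boldsymbol\ell}e^{-zc_k|\boldsymbol\ell|}=\Big(1+\frac{J+2}{MT}\Big)^m\le e^{1/T}.$$
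By Fact 2(c), the expected maximum in (5) is at most
$$\frac1{zT}+\frac z{2b}\le\frac{c_k}T+\frac{\log(MT)}{2\tau}.$$
This proves (3). ∎

We now turn to upper bounds on the index. A *list* is a finite sequence $\Lambda=((S_j,\boldsymbol\ell_j))_{j\le b}$ of super arms and profiles. It is *admissible* if $\sum_jw_a(S_j,\boldsymbol\ell_j)\le\lambda/16$ for every cell $a$. For $\eta>0$, let
$$F_\eta(\Lambda)=\sum_{j=1}^b\big(U(S_j,\boldsymbol\ell_j)-r(S_j)-4\eta\big).$$

**Lemma 3.** *For every fixed admissible list and every $\eta\in(0,1/16]$,*
$$\mathbb E\,e^{\eta F_\eta(\Lambda)}\le e^{(\eta\lambda+1)M/4}.$$

*Proof.*

*1) Rationing.* Write $w_{j,a}=w_a(S_j,\boldsymbol\ell_j)$. Shuffle every block once and use it as a deck. Run episodes $j=1,\dots,b$ in order. Episode $j$ runs $S_j$ with the weights and abort rule of $\boldsymbol\ell_j$, dealing from the corresponding decks. Dealt entries are not returned.

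Each cell of nonnegative level has a *stock*, initially $\lambda/2$. Before episode $j$ it is increased by $8w_{j,a}$, and we denote its new value by $x_{j,a}$. Let $y_{j,a}$ be the weight dealt from deck $a$ during the episode. This amount is subtracted from the stock afterwards. If a request passes the abort rule but would make $\sum_ay_{j,a}/x_{j,a}$ exceed $1/2$, it is refused and the episode is *cut*.

Stocks remain positive. By admissibility, each stock receives at most $\lambda$ in total, including its initial value. Hence stocks never exceed $\lambda$, and no deck runs out.

If episode $j$ is cut, set $g_j=0$ and $V_j=1$. Otherwise set
$$g_j=R_j+3W_j\in[0,4],\qquad V_j=2\sum_ay_{j,a}/x_{j,a}\in[0,1].$$

*2) Conditioning on $Z$.* By Fact 3(b), the law of episode $j$ given $Z$ is unchanged if this one episode is dealt from the bottoms of the decks. Unless it is cut, it then coincides with the replay that reads the reversed decks. Given $Z$, these are uniform shuffles. Lemma 1 and $R+3W\le4$ therefore give
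$$U(S_j,\boldsymbol\ell_j)\le\mathbb E[g_j+4V_j\mid Z].\tag{6}$$

*3) Conditioning on the past.* By Fact 3(a), given the earlier episodes, episode $j$ is distributed as an initial segment of a real round of $S_j$. Let $R$ and $Y_a$ refer to that round.

If the episode finishes, its total weight is $\sum_aY_a$. If it aborts, then $\sum_aY_a\ge1$. Hence $g_j\le R+4\sum_aY_a$ in all cases. The requests to cell $a$ that pass the abort rule have total weight at most $Y_a$. Hence $V_j\le2\sum_aY_a/x_{j,a}$, whether or not the episode is cut. Sums involving stocks run over cells of nonnegative level.

With bars denoting conditional means given the earlier episodes, we obtain
$$\bar g_j\le r(S_j)+4\sum_aw_{j,a},\qquad \bar V_j\le2\mu_j,\qquad\text{where }\mu_j=\sum_a\frac{w_{j,a}}{x_{j,a}}.\tag{7}$$

*4) Few episodes are cut.* Consider the sum of the logarithms of the stocks. The additions before episode $j$ raise it by at least $8\mu_j$. The episode lowers it by at most $V_j$, because $-\log(1-u)\le2u$ on $[0,1/2]$. Its total increase is at most $M\log2$. Therefore
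$$8\sum_j\mu_j\le M+\sum_jV_j.$$
Fact 2(b) and (7) give $\mathbb E\exp\sum_j(V_j-4\mu_j)\le1$. Combining the two inequalities,
$$\mathbb E\exp\Big(\frac12\sum_jV_j\Big)\le e^{M/2}.\tag{8}$$

*5) Conclusion.* By (6), (7) and admissibility,
$$F_\eta(\Lambda)\le\frac{\lambda M}4-4\eta b+\mathbb E\Big[\sum_j(g_j-\bar g_j)+4\sum_jV_j\;\Big|\;Z\Big].$$
The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb Ee^{\eta F_\eta(\Lambda)}\le e^{\eta\lambda M/4-4\eta^2b}\Big(\mathbb Ee^{2\eta\sum_j(g_j-\bar g_j)}\Big)^{1/2}\Big(\mathbb Ee^{8\eta\sum_jV_j}\Big)^{1/2}.$$
By Fact 2(a), the first square root is at most $e^{4\eta^2b}$. By (8) and $8\eta\le1/2$, the second is at most $e^{M/4}$. ∎

**Lemma 4.** *For any learner, any fixed nonempty $\mathcal J\subseteq\mathcal I$ and any $\eta\in(0,1/16]$,*
$$\mathbb E\sum_{t=1}^T\mathbb I\{S(t)\in\mathcal J\}\big(U_t(S(t))-r(S(t))-4\eta\big)\le C\Big(\lambda M+\frac\kappa\eta\Big),$$
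*where $\kappa=L^2\min\{m(1+\log|\mathcal J|),s\}$.*

*Proof.*

*1) The trajectory is admissible up to a constant factor.* Fix a cell $a=(i,\ell)$, and let $Y_a(t)$ be the value of $Y_a$ in round $t$ under the profile $\boldsymbol\ell(t)$. In all but the last round with $\ell_i(t)=\ell$, the observed outcomes of base arm $i$ belong to block $(i,\ell+1)$. This block has $\lambda2^{\ell+1}$ entries, so $\sum_tY_a(t)\le2\lambda+1\le3\lambda$.

Given the past and $S(t)$, the mean of $Y_a(t)$ is $w_a(S(t),\boldsymbol\ell(t))$. By Fact 2(b), Markov's inequality and a union bound, with probability at least $1-Me^{-\lambda}$,
$$\sum_tw_a(S(t),\boldsymbol\ell(t))\le8\lambda\quad\text{for all cells }a.\tag{9}$$
The complementary event contributes at most $3TMe^{-\lambda}\le3M$ to the expectation.

*2) Reduction to a list with few distinct entries.* A *chain* is a sequence of profiles from $(-1,\dots,-1)$ to $(J,\dots,J)$ that raises one coordinate by one at each step. There are at most $m^M$ chains, each with at most $M$ profiles. Levels never decrease, so the profiles visited by the learner lie on some chain.

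For each chain $\mathcal P$ and each value of $Z$, consider the following linear program in variables $u_{S,\boldsymbol\ell}\ge0$ indexed by $\mathcal J\times\mathcal P$:
$$\begin{aligned}\text{maximize}\quad&\sum u_{S,\boldsymbol\ell}\big(U(S,\boldsymbol\ell)-r(S)-4\eta\big)\\ \text{subject to}\quad&\sum u_{S,\boldsymbol\ell}\le T,\qquad\sum u_{S,\boldsymbol\ell}\,w_a(S,\boldsymbol\ell)\le\lambda/16\ \text{ for all }a.\end{aligned}$$
Take its lexicographically first optimal vertex, which has at most $M+1$ nonzero coordinates. Round the coordinates down and use them as the multiplicities of a list $\Lambda(Z,\mathcal P)$. This list is admissible, and rounding reduces the objective by at most $3(M+1)$.

Let $\mathcal L$ consist of the empty list and all lists that arise in this way from some chain and some possible value of $Z$. This family is deterministic. On the event (9), the learner's numbers of visits to the pairs $(S,\boldsymbol\ell)$, divided by $128$, are feasible for the program of its chain. The sum in the lemma is then at most
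$$128\Big(\max_{\Lambda\in\mathcal L}F_\eta(\Lambda)+3(M+1)\Big),\tag{10}$$
which is always nonnegative.

*3) Counting.* A list in $\mathcal L$ is specified by a chain and $M+1$ triples, each consisting of a super arm, a profile on the chain and a multiplicity. Hence
$$|\mathcal L|\le m^M\big(|\mathcal J|M(T+1)\big)^{M+1}.$$
If $s<\infty$, the program depends on $Z$ only through the histograms of the blocks, so also
$$|\mathcal L|\le1+m^M(\lambda2^J+1)^{(J+1)s}.$$
By (1), these bounds give $\log|\mathcal L|=O(\kappa)$. Lemma 3 and Fact 2(c) yield
$$\mathbb E\max_{\Lambda\in\mathcal L}F_\eta(\Lambda)\le\frac{\lambda M}4+\frac{M/4+\log|\mathcal L|}\eta.$$
Substituting into (10) completes the proof. ∎

Apply Lemma 4 with $\mathcal J=\mathcal I$ and $\eta=\sqrt{\kappa/T}$. If this $\eta$ exceeds $1/16$, use instead the trivial bound $3T\le48\sqrt{\kappa T}$. In either case, (1) shows that every learner satisfies
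$$\mathbb E\sum_t\big(U_t(S(t))-r(S(t))\big)\le CL^2\sqrt{T\min\{m(1+\log|\mathcal I|),s\}}.\tag{11}$$

### C. Main Part of the Proof

By Fact 1, $\mathrm{BayReg}(T)$ is the sum of
$$\mathbb E\sum_t\big(r(S^*,D)-U_t(S^*)\big)\tag{12}$$
and
$$\mathbb E\sum_t\big(U_t(S(t))-r(S(t),D)\big).\tag{13}$$

*1) Bounding (12).* Given $D$, the array $Z$ is independent of $S^*$. We can therefore apply Lemma 2 conditionally on $(D,S^*)$. Together with (1), it bounds (12) by
$$2+\frac{TG\log(MT)}{2\tau}\le CL^3\sqrt{mT}.\tag{14}$$

*2) Bounding (13).* Applying (11) conditionally on $D$ bounds (13) by $CL^2\sqrt{sT}$. It remains to prove the entropy bound.

Let $d(S)=1-\log\mathbb P(S^*=S)$ and $\bar d=1+\mathrm{Ent}(S^*)$. By Fact 1, $\mathbb E\,d(S(t))=\bar d$ for every $t$. We may assume $\bar d\le T$, since otherwise the entropy bound is trivial. For integers $k\ge0$, define
$$\mathcal J_k=\{S:2^k\le d(S)<2^{k+1}\},\qquad\eta_k=2^k\sqrt{m/(T\bar d)}.$$
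Each member of $\mathcal J_k$ has probability greater than $e^{1-2^{k+1}}$ of being $S^*$. Hence $1+\log|\mathcal J_k|\le2^{k+1}$ whenever $\mathcal J_k$ is nonempty.

There are $O(L)$ indices with $\eta_k\le1/16$. For each of them with $\mathcal J_k$ nonempty, apply Lemma 4 to $\mathcal J_k$ and $\eta_k$, conditionally on $D$. If $S(t)\in\mathcal J_k$ for a larger index, the corresponding term of (13) is at most $3\le48\eta_k$. Since $\eta_k\le\eta_0d(S)$ on $\mathcal J_k$, (13) is at most
$$48\eta_0T\bar d+CL\Big(\lambda M+\frac{mL^2}{\eta_0}\Big)\le CL^3\sqrt{mT\bar d}.$$
Adding (14) and using $s\ge m$ proves Theorem 1. ∎

## VII. Proof of Theorem 2

Let $S^\circ$ maximize $r(\cdot,D)$. Step 2 of COR gives $\mathbb E\,U_t(S(t))\ge\alpha\,\mathbb E\,U_t(S^\circ)$. Therefore
$$\mathrm{Reg}_\alpha(T)\le\alpha\,\mathbb E\sum_t\big(r(S^\circ)-U_t(S^\circ)\big)+\mathbb E\sum_t\big(U_t(S(t))-r(S(t))\big).$$
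Lemma 2 bounds the first term as in (14), and (11) bounds the second. ∎

## VIII. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

Each base arm returns $n$ independent bits. Super arm $(i,j)$ triggers base arm $i$ and earns its $j$th bit. Under $P_0$ all bits are fair. Under $P_{ij}$, bit $j$ of base arm $i$ instead has mean $1/2+\varepsilon$, where
$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{m\log(1+n/4)}{8T}}\Big\}.$$
The prior is uniform over the $P_{ij}$.

Let $N=\lfloor2T/m\rfloor\le T/2$, and let $A_i$ be the event that base arm $i$ is triggered more than $N$ times. At most $m/2$ of these events can occur together, so $m^{-1}\sum_iP_0(A_i)\le1/2$.

The event $A_i$ depends on the outcomes of base arm $i$ only through the first $N$ of them. On these outcomes, the $\chi^2$ divergence of $\bar P_i=n^{-1}\sum_jP_{ij}$ from $P_0$ is
$$\frac{(1+4\varepsilon^2)^N-1}n\le\frac14.$$
Their total variation distance is thus at most $1/4$, so $\bar P_i(A_i)\le P_0(A_i)+1/4$.

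With probability at least $1/4$, the base arm with the biased bit is therefore triggered at most $T/2$ times. The Bayesian regret is at least $\varepsilon T/8$, which implies the claim. ∎

### B. Proof of Theorem 4

*(a)* The super arms are the subsets of $[m]$ of size $m/2$. A super arm triggers its members and earns $1$ if their outcomes have even parity, and $0$ otherwise. Choose $S^\circ$ uniformly at random, and let the outcome vector be uniform subject to even parity on $S^\circ$.

Every other super arm observes uniform bits and has gap $1/2$. The learner thus receives no information about $S^\circ$ from these bits, and it selects $S^\circ$ within $T$ rounds with probability at most $T/|\mathcal I|\le1/2$. Its regret, averaged over $S^\circ$, is at least $T/4$.

*(b)* Let $\varphi$ be a Boolean formula on $m$ variables. One super arm triggers nothing and earns $1/2$. There is also a super arm for each $y\in\{0,1\}^m$. If $y$ satisfies $\varphi$, it triggers all base arms and earns $1$ when the outcome vector equals $y$, and $0$ otherwise. If $y$ does not satisfy $\varphi$, it triggers nothing and earns $0$.

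This problem has a polynomial-time exact oracle. Indeed, the only vector that can have probability above $1/2$ is the coordinatewise rounding of the mean vector, so it suffices to compare that super arm with the one that earns $1/2$.

Suppose that $y$ satisfies $\varphi$, and consider the environment concentrated on $y$. For some $T=\mathrm{poly}(m)$, the assumed learner has regret at most $T/4$. It must then select a satisfying assignment with probability at least $1/2$. Until it does so it observes no outcomes, so its run up to that point can be simulated without knowing $y$. This places satisfiability in RP. ∎

## IX. Conclusion

We studied CMAB-PTA with independent base arms, arbitrary outcomes and arbitrary bounded rewards. We proved (i) an entropy bound on the Bayesian regret of CTS for every prior and every oracle, (ii) a corresponding bound for COR in every fixed environment, and (iii) that both are optimal up to logarithmic factors at every horizon. We also showed that independence cannot be dropped, and that an ordinary offline oracle does not suffice for efficient worst-case learning unless $\mathrm{NP}=\mathrm{RP}$. We have not optimized the constants or the factor $L^3$, and infinite sets of super arms are not covered.
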